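# When Unpredictability Cannot Be Amplified: Prediction Errors of Turing Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every total computable next-bit predictor errs on a binary sequence with lower asymptotic frequency at least $p$, where $0<p<1/2$. We ask whether the sequence must compute one with a larger lower error rate. For predictors that do not see the past bits, such amplification is known to be always possible. We show that it fails for predictors that do. For every such $p$ there is a Turing degree in which the supremum of the best lower error rates is exactly $p$. The supremum can be attained for all $p$ outside a countable dense set, which we determine: it consists of the reals that are right-c.e. and Turing complete relative to the halting problem. For upper error rates, the corresponding supremum takes only the values $0$, $1/2$ and $1$. We also show that an oracle computes an almost perfectly predictable process with no optimal predictor, in the sense of Kalociński and Steifer, if and only if it is high.

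## 1 Introduction

Guessing the next symbol is a classical way to measure the regularity of a sequence [1]. In algorithmic randomness the guesses are made by a program, which is judged by the frequency of its mistakes [2, 3]. This frequency need not converge, so a predictor has both a lower and an upper error rate.

Kalociński and Steifer [4, 5] studied the infimum of these rates over all total computable predictors. They constructed a process for which the infimum is zero although no predictor attains it. Their construction uses a noncomputable list of all predictors, and they point out that perfect prediction of their process takes additional computational power.

This raises the question of how the best error rate depends on the information in a sequence, as opposed to the way the information is written down. Lowering the rate is easy: if the bits are separated by longer and longer runs of zeros, it drops to zero and nothing is lost. The real question is whether it can be raised. Given a sequence on which every predictor errs a tenth of the time, can we compute one on which every predictor errs more often?

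The answer is known for *blind* predictors, whose guess depends only on the position. For upper rates this is the Gamma question of Andrews, Cai, Diamondstone, Jockusch and Lempp [6], concerning the coarse computability bound of [7]. Monin [8] solved it: over the sequences computable from a given oracle, the supremum of the best blind upper rates is $0$, $1/2$ or $1$. Monin and Nies [9] proved the dual statement, that any positive blind lower rate can be raised arbitrarily close to $1/2$. Intermediate values are known to occur for many-one reductions [10]. The amplification in [9] uses error-correcting codes, and a predictor that sees the past can learn a codeword while it is being transmitted.

A related line of work replaces prediction by compression. Miller [11] constructed a sequence of effective Hausdorff dimension $1/2$ that computes nothing of larger dimension. This does not settle our question at any prescribed rate, for two reasons. Dimension determines the best error rate only within an interval, which for dimension $1/2$ runs from about $0.11$ to $0.25$ [12]. Also, effective dimension allows partial decompressors, while our predictors must be total.

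In this paper we determine which rates can be amplified by Turing reductions. For lower rates, the zero-one law of Monin and Nies gives way to a full interval of values. Every rate can be the exact limit of amplification. However, there are countably many exceptional rates that no sequence can have without computing a completely unpredictable one. For upper rates, Monin's trichotomy survives. Finally, we identify the computational power behind the example of [4] and deduce that any such process can almost surely be recoded into a completely unpredictable sequence.

## 2 Prerequisites

We write $\lambda$ for the empty string, $x_1^n$ for the first $n$ symbols of $x$, and $\preceq$ for the prefix relation. Logarithms are binary and $H$ is the binary entropy function. The partial computable functions are $\varphi_0,\varphi_1,\dots$, and $\mathrm{Tot}$ is the set of indices of the total ones. An oracle $x$ is *high* if $\emptyset''\le_T x'$. For background we refer to [13].

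**Definition 1** (predictors). A *predictor* is a total computable function $f:\{0,1\}^*\to\{0,1\}$. For $x\in\{0,1\}^\omega$ put
$$\varsigma(f,x_1^n)=\tfrac1n\,\#\{i\le n: f(x_1^{i-1})\ne x_i\}.$$
The lower and upper limits of this quantity are denoted by $\varsigma_-(f,x)$ and $\varsigma_+(f,x)$.

**Definition 2** (best errors). For $x\in\{0,1\}^\omega$ put
$$\varsigma_\pm(x)=\inf_f\varsigma_\pm(f,x),\qquad E_\pm(x)=\sup_{y\le_T x}\varsigma_\pm(y).$$

The numbers $E_\pm(x)$ depend only on the Turing degree of $x$. The two constant predictors show that $\varsigma_-(x)\le1/2$ for every $x$.

**Definition 3** (exceptional reals). A real $p$ is *exceptional* if $\{q\in\mathbb Q:q>p\}$ is c.e. in $\emptyset'$ and $\emptyset''\le_T p\oplus\emptyset'$.

One example is $\sum_{e\in\mathrm{Tot}}4^{-e-1}$. Its rational translates are also exceptional, so the exceptional reals form a countable dense set. No computable real is exceptional. Since $H$ is computable and increasing on $[0,1/2]$, a real $p$ in this interval is exceptional exactly when $H(p)$ is.

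Let $K$ denote prefix complexity and let $\dim x=\liminf_n K(x_1^n)/n$. A string can be described by the positions at which a predictor errs on it, so
$$\dim x\le H(\varsigma_-(x)).\tag{1}$$

We use two known facts about high oracles.

* An oracle is high if and only if it computes a function that eventually exceeds every computable function (Martin's theorem, see [13]).
* Every high oracle computes a computably random sequence [14]. On such a sequence the error of every predictor tends to $1/2$. Hence $E_-(x)=1/2$ for every high $x$.

## 3 Statement of the results

**Theorem 1.** *Let $0<p<1/2$.*

*(a) There is a sequence $x$ with $E_-(x)=p$.*

*(b) If $p$ is not exceptional, there is a sequence $x$ with $\varsigma_-(x)=E_-(x)=p$ and $\dim x=H(p)$.*

*(c) If $p$ is exceptional, every sequence $x$ with $\varsigma_-(x)=p$ is high, and so $E_-(x)=1/2$.*

Computable and random sequences give the values $0$ and $1/2$, so the range of $E_-$ is all of $[0,1/2]$. Part (c) is not vacuous, because a typical Bernoulli($p$) sequence has $\varsigma_-(x)=p$. For exceptional $p$, parts (a) and (c) give a degree with no most unpredictable member.

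By (1), the sequence in (b) computes nothing of dimension above $H(p)$. So (b) also yields degrees of fractional dimension, as in Miller's theorem, with the compression achieved by the guesses of total predictors. Unlike Miller, we do not make $x$ computable from $\emptyset'$.

**Theorem 2.** *The range of $E_+$ is $\{0,1/2,1\}$.*

**Theorem 3.** *For an oracle $A$ the following are equivalent.*

*(i) $A$ is high.*

*(ii) $A$ computes the distribution of a process $X$ with the two properties of [4, Theorem 1]: for every predictor $f$ there is a predictor $g$ with $\varsigma_-(g,X)<\varsigma_-(f,X)$ almost surely, and for every $\epsilon>0$ there is a predictor $f$ with $\varsigma_+(f,X)<\epsilon$ almost surely.*

*(iii) $A$ computes a sequence $x$ such that $\varsigma_-(x)=0$ but $\varsigma_-(f,x)>0$ for every predictor $f$.*

*Moreover, almost every realization of a process as in (ii) computes a sequence $y$ with $\varsigma_-(y)=1/2$.*

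The main idea behind Theorem 1 is a way of biasing the output of an arbitrary reduction. We bias each output bit until it can be guessed with error about $p$. This costs entropy, and the danger is that the cost falls on a short prefix of the input. We avoid this by choosing the directions of the biases at random, independently for different output histories. Every input prefix then keeps entropy rate at least $H(p)$.

The random choice is the splitting of a probability into posteriors, as in [15]. Its analysis uses the size-biasing method for branching processes [16].

The rest is a forcing construction with c.e. sets of forbidden strings, in the manner of [11, 17]. For each reduction we either force divergence or obtain a total predictor that performs well infinitely often. When convergence is possible only at entropy rates very close to $H(p)$, the predictor needs to approximate that number. This is where the exceptional reals enter.

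Theorem 2 adapts two known arguments to predictors: Monin's list decoding [8], and the extraction argument for packing dimension [18]. Theorem 3 is an analogue for prediction of the connection between highness and logical depth found by Moser and Stephan [19].

## 4 Proof of Theorem 1

Throughout this section, $0<p<1/2$ and $s=H(p)$.

### 4.1 Biasing the output

We start with a finite statement.

**Lemma 1.** *Let $p<q<1/2$. There are constants $C\ge2$ and $m_*$, depending only on $p$ and $q$, with the following property. Let $\mu$ be a probability measure on a finite set $\Omega$. Let $V:\Omega\to\{0,1\}^n$ be uniformly distributed under $\mu$, and let $Y:\Omega\to\{0,1\}^m$ be arbitrary, with $m\ge m_*$. Then there are a function $f:\{0,1\}^{<m}\to\{0,1\}$ and a measure $\nu$ on $\Omega$, of total mass between $1/2$ and $1$, such that*

1. *$\varsigma(f,Y(\omega))\le q$ whenever $\nu(\omega)>0$;*
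2. *$\nu(v\preceq V)\le C2^{-s|v|}$ for every binary $v$ with $|v|\le n$;*
3. *$\nu\le C^m\mu$.*

*Proof.* Choose $r\in(p,q)$ and $s'\in(s,H(r))$. Put $\pi(z)=\mu(z\preceq Y)$. For $|z|<m$ with $\pi(z)>0$, let $a_z=\pi(z1)/\pi(z)$, and call $z$ *active* if $r<a_z<1-r$.

Choose independent random numbers $b_z$ as follows. If $z$ is not active, then $b_z=a_z$. If $z$ is active, then $b_z\in\{r,1-r\}$ has mean $a_z$. Let $\pi_b$ be the law of the $m$-bit string in which each prefix $z$ is followed by $1$ with probability $b_z$. Put
$$L(z)=\frac{\pi_b(z)}{\pi(z)},\qquad \nu_b(\omega)=\mu(\omega)L(Y(\omega)).$$
The ratio $L(z)$ is a product of one factor for each proper prefix of $z$. These factors are independent, have mean $1$, and are at most $1/r$. The measure $\nu_b$ is a probability measure under which $Y$ has law $\pi_b$, and $\nu_b\le r^{-m}\mu$. Let $f_b(z)=1$ exactly when $\pi(z)>0$ and $b_z>1/2$.

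Now draw $b$, then draw $\omega$ from $\nu_b$, and write $y=Y(\omega)$. We describe three events whose intersection has probability at least $1/2$.

*First event.* Given $b$ and the preceding bits, $f_b$ errs on each bit of $y$ with probability at most $r$. By Azuma's inequality, $\varsigma(f_b,y)\le q$ with probability at least $5/6$, provided that $m_*$ is large.

*Second event.* Put $Z_j=L(y_1^j)\,\pi(y_1^j)^{1-s'}$. Reveal $b_{y_1^j}$ and then $y_{j+1}$, for $j=0,1,\dots$ in turn. We have $Z_{j+1}/Z_j=\beta/\alpha^{s'}$, where $\alpha$ and $\beta$ are the conditional probabilities of the bit $y_{j+1}$ under $\pi$ and $\pi_b$.

At an inactive prefix this ratio is at most $1$. At an active prefix $z$ it lies in $[r,1/r]$, and the conditional mean of its logarithm is
$$-H(r)+s'H(a_z)\le s'-H(r)<0.$$
So there is a $\theta>0$, depending only on $r$ and $s'$, for which $Z_j^\theta$ is a supermartingale. By the maximal inequality, there is a constant $A$ such that with probability at least $5/6$,
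$$L(y_1^j)\le A\,\pi(y_1^j)^{-(1-s')}\quad\text{for all }j\le m.\tag{2}$$

*Third event.* Let $\mathcal G$ be generated by $\omega$ and the numbers $b_z$ for proper prefixes $z$ of $y$. Event (2) is $\mathcal G$-measurable. Since $L(y)$ involves only those numbers, the other $b_z$ keep their original independent laws given $\mathcal G$.

Fix $\ell\le n$ and let $v$ be the first $\ell$ bits of $V(\omega)$. Then
$$\nu_b(v\preceq V)=2^{-\ell}\sum_{z\in\{0,1\}^m}\mu(Y=z\mid v\preceq V)\,L(z),$$
where the sum is over $z$ with $\pi(z)>0$. If the longest common prefix of $z$ and $y$ has length $j$, then $\mathbb E[L(z)\mid\mathcal G]\le L(y_1^j)/r$.

For $i\ge0$, group together the strings $z$ for which this $j$ satisfies $2^{-i-1}<\pi(y_1^j)\le2^{-i}$. All strings in one group extend a single prefix of $y$ whose $\pi$-probability is at most $2^{-i}$. Their total probability under $\mu(\cdot\mid v\preceq V)$ is therefore at most $\min(1,2^{\ell-i})$. On the event (2) we obtain
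$$\mathbb E[\nu_b(v\preceq V)\mid\mathcal G]\le\frac{2A}{r}\,2^{-\ell}\sum_{i\ge0}2^{(1-s')i}\min(1,2^{\ell-i})\le C_12^{-s'\ell},$$
where $C_1$ is a constant, because $0<s'<1$.

By Markov's inequality, the probability that (2) holds and $\nu_b(v\preceq V)>C2^{-s\ell}$ is at most $(C_1/C)2^{-(s'-s)\ell}$. Choose $C\ge1/r$ so that the sum of these bounds over all $\ell\ge0$ is at most $1/6$. The third event is that $\nu_b(v\preceq V)\le C2^{-s|v|}$ for all prefixes $v$ of $V(\omega)$.

The three events hold together with probability at least $1/2$. Fix a value of $b$ for which their intersection has $\nu_b$-measure at least $1/2$. Let $f=f_b$, and let $\nu$ be the restriction of $\nu_b$ to that intersection. ∎

### 4.2 Flows

We will build an oracle $X\in\mathbb N^\omega$. This is harmless, since it is Turing equivalent to a binary sequence. Finite strings over $\mathbb N$ are called *words*. The symbols $0$ and $1$ carry data, $2$ is a blank, and larger symbols will be used as markers.

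A *decoder* is a computable map $d$ from words to binary strings that preserves $\preceq$ and satisfies two conditions for every word $w$:

* $d(w2^j)=d(w)$ for all $j$;
* for all sufficiently large $j$, we have $d(w2^jv)=d(w)v$ for every binary $v$.

The simplest decoder, $d_0$, deletes all symbols other than $0$ and $1$.

A *rule* $R$ is a finite nonempty set of pairs $(d,t)$, where $d$ is a decoder and $t\in(0,1)$ is rational. It is *admissible* if all its exponents $t$ are smaller than $s$. For a pair $(d,t)$ and a binary string $v$, define
$$F_{d,t,v}(w)=\begin{cases}1&\text{if }v\preceq d(w),\\ 2^{-t(|v|-|d(w)|)}&\text{if }d(w)\prec v,\\ 0&\text{otherwise.}\end{cases}$$

An *$R$-flow above* a word $\sigma$ is a finitely supported nonnegative measure $\kappa$ on the extensions of $\sigma$ such that
$$\sum_w\kappa(w)F_{d,t,v}(w)\le F_{d,t,v}(\sigma)\quad\text{for all }(d,t)\in R\text{ and all }v.\tag{3}$$
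Informally, the output of $d$ keeps entropy rate $t$ under $\kappa$. Taking $v=\lambda$ shows that a flow has mass at most $1$. Given this bound, only strings $v$ extending $d(\sigma)$ need to be checked.

For a set $B$ of words, let $c_R(B\mid\sigma)$ be the supremum of the masses of the $R$-flows above $\sigma$ that are supported in $B$. We call it the *capacity* of $B$. It is monotone and subadditive in $B$, and it equals $1$ if $\sigma\in B$. It does not increase when $R$ is enlarged. It also does not increase when $\sigma$ is extended without changing the output of any decoder in $R$.

In (3) it suffices to consider $v$ no longer than the longest output involved. Hence, if $B$ is c.e. and $\delta$ is rational, the relation $c_R(B\mid\sigma)>\delta$ is c.e., and a witnessing flow with rational weights can be found by search.

**Lemma 2.** *(i) If $c_R(G\mid\sigma)>c_R(B\mid\sigma)$, then some $w\in G$ extending $\sigma$ has $c_R(B\mid w)<1$.*

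*(ii) Let $R$ be admissible, $c_R(B\mid\sigma)<1$ and $\delta>0$. Then $\sigma$ has an extension $\tau$ with $c_R(B\mid\tau)\le\delta$ on which every decoder in $R$ has a longer output than on $\sigma$.*

*Proof.* (i) Take a flow $\kappa$ above $\sigma$, supported in $G$, of mass greater than $c_R(B\mid\sigma)$. Suppose that $c_R(B\mid w)=1$ for every $w$ in its support. Choose flows $\kappa_w$ above these words, supported in $B$, with masses close to $1$. By (3), $\sum_w\kappa(w)\kappa_w$ is a flow above $\sigma$. It is supported in $B$ and its mass exceeds $c_R(B\mid\sigma)$, a contradiction.

(ii) Append blanks to $\sigma$ until all decoders in $R$ copy subsequent bits, and call the result $\sigma'$. Choose $\ell\ge1$ with $\eta=2^{-(1-s)\ell}\le\delta$. Suppose that $c_R(B\mid\sigma'u)>\eta$ for every $u\in\{0,1\}^\ell$. Choose corresponding flows $\kappa_u$ of mass exactly $\eta$, and put $\kappa=2^{-s\ell}\sum_u\kappa_u$. This measure has mass $1$.

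For $v=d(\sigma)v'$, the left side of (3) is $2^{-|v'|}$ if $|v'|\le\ell$. If $|v'|>\ell$, it is at most $2^{-s\ell}2^{-t(|v'|-\ell)}$. Both values are at most $2^{-t|v'|}$. So $\kappa$ is a flow above $\sigma$, which contradicts $c_R(B\mid\sigma)<1$. ∎

We regard a Turing reduction as a computable $\preceq$-preserving map $\Phi$ from words to binary strings. Its value $\Phi(X)$ is the union of its values on the prefixes of $X$. Given $\Phi$ and a rational $q\in(p,1/2)$, put
$$T_m=\{w:|\Phi(w)|\ge m\},\qquad G(f,m)=\{w\in T_m:\varsigma(f,\Phi(w)_1^m)\le q\}.$$

The next lemma says that if convergence can always be achieved, then so can predictable output.

**Lemma 3.** *There is a rational $\delta>0$, depending only on $p$ and $q$, with the following property. Suppose that $R$ is admissible, $m\ge m_*$, and $c_R(B\cup T_m\mid\tau)=1$ for all $\tau\succeq\sigma$. Then some $f:\{0,1\}^{<m}\to\{0,1\}$ satisfies*
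$$c_R(B\cup G(f,m)\mid\sigma)>\delta.$$

*Proof.* Let $C$ be the constant of Lemma 1 and let $n\ge m\log C/(1-s)$. Form $\sigma'$ by appending blanks, as in the previous proof. For every $u\in\{0,1\}^n$ choose a flow above $\sigma'u$, supported in $B\cup T_m$, of mass at least $1/2$. Normalize these flows to probability measures and let $\mu$ be their average.

For $w$ in the support of $\mu$, let $V(w)$ be the string $u$ with $\sigma'u\preceq w$. Let $Y(w)=\Phi(w)_1^m$ if $w\in T_m$, and $Y(w)=0^m$ otherwise. Lemma 1 gives $f$ and a measure $\nu$ supported in $B\cup G(f,m)$.

Take $(d,t)\in R$ and $v=d(\sigma)v'$, and consider the left side of (3) for $\nu$. If $|v'|\le n$, it equals $\nu(v'\preceq V)\le C2^{-t|v'|}$. If $|v'|>n$, then by $\nu\le C^m\mu$ it is at most
$$C^m\cdot2^{-n}\cdot2\cdot2^{-t(|v'|-n)}\le2\cdot2^{-t|v'|}.$$
Thus $\nu/C$ is a flow above $\sigma$, and any positive rational $\delta<1/(2C)$ works. ∎

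### 4.3 Conditions

A *condition* is a triple $(\sigma,R,B)$, where $R$ is admissible, $B$ is a c.e. set of words closed under extension, and $c_R(B\mid\sigma)<1$. A condition is *extended* by extending $\sigma$ and enlarging $R$ and $B$.

We start from $(\lambda,\{(d_0,t)\},\emptyset)$ for some rational $t\in(0,s)$ and build a sequence of extensions, applying Lemma 2(ii) infinitely often. The words $\sigma$ then converge to an oracle $X$, and $d(X)$ is infinite for every decoder $d$ that is used. No prefix of $X$ lies in any of the sets $B$, since a condition cannot have $\sigma\in B$.

Given a decoder $d$ and a rational $t\in(0,s)$, we may *protect* the pair $(d,t)$ as follows. Add it to $R$. For $N>|d(\sigma)|$ consider the c.e. set
$$D_N=\{w:\text{ some }v\preceq d(w)\text{ has }|v|\ge N\text{ and }K(v)\le t|v|\}.$$
Summing (3) over such $v$ gives
$$c_R(D_N\mid\sigma)\le2^{t|d(\sigma)|}\sum_{|v|\ge N}2^{-K(v)}.$$
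By Kraft's inequality this tends to $0$. So for large $N$ we can add $D_N$ to $B$ and still have a condition. This guarantees that $\dim d(X)\ge t$.

We will also assemble predictors from finite pieces. Put $m_k=(m_*+k)!$. Given a computable sequence of functions $f_k:\{0,1\}^{<m_k}\to\{0,1\}$ for $k\ge1$, let $f$ agree with $f_k$ on inputs whose length is in $[m_{k-1},m_k)$, and let it be $0$ on inputs shorter than $m_0$. Since $m_{k-1}/m_k\to0$,
$$X\text{ has a prefix in }G(f_k,m_k)\text{ for infinitely many }k\quad\Longrightarrow\quad\varsigma_-(f,\Phi(X))\le q.\tag{4}$$

### 4.4 Proof of part (a)

Number the pairs $(\Phi,q)$, with $q\in(p,1/2)$ rational, by the symbols $i\ge3$. Fix positive rationals $t_1<t_2<\dots$ converging to $s$. We interleave three kinds of steps.

*Preparing $i$.* This is done once for each $i$. Let $(\sigma,R,B)$ be the current condition. If $c_R(B\cup T_m\mid\tau)<1$ for some $m$ and $\tau\succeq\sigma$, pass to $(\tau,R,B\cup T_m)$. Then $\Phi(X)$ is finite and $i$ needs no further attention.

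Otherwise call $i$ *live*. List the extensions of $\sigma$ effectively, without repetition, as $\tau_1,\tau_2,\dots$. By Lemma 3 we can compute, for each $k$, a function $f_k$ and an $R$-flow $\kappa_k$ above $\tau_k$, of mass greater than $\delta$, supported in $B\cup G(f_k,m_k)$. Let $N_i(\tau_k)$ be the largest number of symbols by which a word in its support extends $\tau_k$.

*Adding the $j$-th decoder.* The decoder $d_j$ reads a word from left to right. In its normal mode it copies $0$ and $1$ and ignores other symbols. There is one exception, for each of the finitely many symbols $i$ declared live so far. If it reads $i$ in normal mode, and the word $\tau$ read up to and including this symbol is in the domain of $N_i$, then it ignores the next $N_i(\tau)$ symbols before returning to normal mode.

This defines a decoder, and we protect $(d_j,t_j)$. We regard $d_0$ as being always in normal mode.

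*Serving $i$.* This is done infinitely often for each live $i$. Let $(\sigma,R,B)$ be the condition at which $i$ was prepared, and let $(\sigma',R',B')$ be the current one. By Lemma 2(ii) we may assume that $c_{R'}(B'\mid\sigma')\le\delta$.

Append blanks until all decoders in $R'$ are in normal mode, and then append $i$. The result is some $\tau_k$, and by using more blanks we can make $k$ as large as we wish. No decoder has changed its output, so $c_{R'}(B'\mid\tau_k)\le\delta$.

The measure $\kappa_k$ is an $R'$-flow above $\tau_k$. It satisfies the constraints from $R$ by construction. Every decoder added after $i$ was prepared has the same output on the support of $\kappa_k$ as on $\tau_k$, so its constraints only require mass at most $1$.

Lemma 2(i) now gives $w\in B\cup G(f_k,m_k)$ extending $\tau_k$ with $c_{R'}(B'\mid w)<1$. Since $B\subseteq B'$, this forces $w\in G(f_k,m_k)$. We pass to $(w,R',B')$.

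It remains to check the outcome. If $\Phi(X)$ is infinite, then every pair $(\Phi,q)$ is live, and (4) gives $\varsigma_-(\Phi(X))\le p$. On the other hand, $d_j(X)\le_TX$ and, by (1),
$$H(\varsigma_-(d_j(X)))\ge\dim d_j(X)\ge t_j.$$
Since $t_j\to H(p)$, we conclude that $E_-(X)=p$. ∎

### 4.5 Proof of part (b)

Now a single decoder must be protected at all exponents below $s$. The hypothesis on $p$ is used through the following lemma. Recall that a sequence of reals is *uniformly left-c.e.* if its terms have uniformly computable increasing rational approximations.

**Lemma 4.** *Suppose that $s$ is not exceptional, and let $a_1,a_2,\dots\ge s$ be uniformly left-c.e. Then there is a computable sequence of rationals $r_k<a_k$ with $\limsup_k r_k\ge s$.*

*Proof.* If $\inf_k a_k>s$, a constant sequence works. So let $s=\inf_k a_k$. Since $\emptyset'$ computes the $a_k$ uniformly, the set of rationals above $s$ is c.e. in $\emptyset'$.

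Suppose that the conclusion fails. Let $a_{k,n}$ be computable rationals that increase strictly to $a_k$. We claim that $e\in\mathrm{Tot}$ if and only if there are a rational $t<s$ and an $N$ such that
$$\forall k\ge N\ \forall n\ \big(a_{k,n}>t\ \Rightarrow\ \varphi_e\text{ halts within }n\text{ steps on all inputs}\le k\big).\tag{5}$$

If (5) holds, then $\varphi_e$ is total, because $a_k>t$ for every $k$. Conversely, let $\varphi_e$ be total, and let $h(k)$ be its largest running time on inputs $\le k$. By our supposition, $\limsup_k a_{k,h(k)}<s$. Any rational $t$ between these two numbers satisfies (5) for large $N$.

Statement (5) is decidable in $\emptyset'$. Hence $\mathrm{Tot}$ is c.e. in $s\oplus\emptyset'$. Its complement is c.e. in $\emptyset'$, so $\emptyset''\le_Ts\oplus\emptyset'$. Thus $s$ is exceptional, a contradiction. ∎

In this construction we use only the decoder $d_0$. Write $c_t$ for the capacity under the rule $\{(d_0,t)\}$. For $w\succeq\sigma$ and $v\succeq d_0(\sigma)$, the ratio $F_{d_0,t,v}(w)/F_{d_0,t,v}(\sigma)$ is nondecreasing in $t$. So $c_t$ is nonincreasing in $t$, and only the largest exponent of a rule matters. We therefore write conditions as $(\sigma,t,B)$.

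We protect $(d_0,t)$ for every rational $t\in(0,s)$. In between, we treat the pairs $(\Phi,q)$ as follows.

*Preparing $(\Phi,q)$.* Let $(\sigma,t,B)$ be the current condition. If $c_{t'}(B\cup T_m\mid\tau)<1$ for some $m$, some $\tau\succeq\sigma$ and some rational $t'\in[t,s)$, pass to $(\tau,t',B\cup T_m)$. This makes $\Phi(X)$ finite.

Otherwise, Lemma 3 applies above every extension of $\sigma$ and at every rational exponent below $s$. List these extensions as $\tau_1,\tau_2,\dots$. Assign the lengths $m_1,m_2,\dots$ to the pairs $(k,i)$ with $1\le i\le k$, in lexicographic order, and write $m(k,i)$ for the length assigned to $(k,i)$.

Let $a_k$ be the supremum of the rationals $r\in(0,1)$ for which there are functions $f_{k,1},\dots,f_{k,k}$ with
$$c_r\big(B\cup G(f_{k,i},m(k,i))\mid\tau_i\big)>\delta\quad\text{for all }i\le k.\tag{6}$$
The reals $a_k$ are uniformly left-c.e., and $a_k\ge s$ by Lemma 3. Take $r_k$ from Lemma 4, replacing it by $t$ if it is smaller than $t$. Since $r_k<a_k$, the search for functions satisfying (6) with $r=r_k$ always halts. This gives a computable family $f_{k,i}$, which we assemble into one predictor as in (4).

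*Serving $(\Phi,q)$.* Let $(\sigma',t',B')$ be a later condition. By Lemma 2(ii), extend $\sigma'$ to some $\tau_i$ with $c_{t'}(B'\mid\tau_i)\le\delta$. Since $t'<s$, there are arbitrarily large $k\ge i$ with $r_k\ge t'$. For such $k$, inequality (6) holds with $r=t'$. As in part (a), Lemma 2(i) gives an extension $(w,t',B')$ with $w\in G(f_{k,i},m(k,i))$.

We serve infinitely often every pair for which divergence was not forced. By (4), $E_-(X)\le p$. The sequence $x=d_0(X)$ is computable from $X$ and has $\dim x\ge s$. By (1),
$$H(p)\le\dim x\le H(\varsigma_-(x))\le H(E_-(x))\le H(p).$$
So equality holds throughout. ∎

### 4.6 Proof of part (c)

On a sequence that is not high, total predictors can match the lower error rates of partial ones. This has two consequences.

**Lemma 5.** *Suppose that $x$ is not high.*

*(i) The set of rationals below $\varsigma_-(x)$ is c.e. in $x'$.*

*(ii) If $\varsigma_-(x)=0$, then $\varsigma_-(f,x)=0$ for some predictor $f$.*

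*Proof.* Call $(n,e)$ a *$q$-witness* if $e\le n$, the function $\varphi_e$ halts with binary values on all proper prefixes of $x_1^n$, and it makes fewer than $qn$ errors on $x_1^n$. For rational $q$ this property is c.e. in $x$.

Let $\beta$ be the infimum of the rationals $q$ that have witnesses with arbitrarily large $n$. Then $\beta\le\varsigma_-(x)$. The set of rationals below $\beta$ is $\Sigma^0_2$ in $x$, and hence c.e. in $x'$.

Let $(q_k)$ be a computable sequence of rationals greater than $\beta$. With oracle $x$ we can find a $q_k$-witness $(n_k,e_k)$ with $n_k\ge k^2$, together with a bound $g(k)$ on the running times involved. By Martin's theorem, some nondecreasing computable $h$ satisfies $h(k)\ge g(k)$ for all $k$ in an infinite set $I$.

Let $f_e(\sigma)=\varphi_e(\sigma)$ if this computation gives a binary value within $h(|\sigma|)$ steps, and let $f_e(\sigma)=0$ otherwise. These predictors are uniformly computable. For $k\in I$, the predictor $f_{e_k}$ makes at most $q_kn_k+k$ errors on $x_1^{n_k}$.

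We combine them by the weighted majority method [20]. Fix an integer $J\ge2$ and put $\eta=1/J$. After reading $\sigma$, give $f_e$ the weight $(e+1)^{-2}(1-\eta)^{M_e}$, where $M_e$ is its number of errors so far. Let $P(\sigma)$ be the fraction of the total weight that predicts $1$. This real is computable uniformly in $\sigma$.

Put $\Lambda_n=\sum_{i\le n}|P(x_1^{i-1})-x_i|$. After $n$ bits the total weight is at most $2\exp(-\eta\Lambda_n)$. Comparing it with the weight of $f_{e_k}$, and using $-\ln(1-\eta)\le\eta+\eta^2$, gives
$$\Lambda_{n_k}\le(1+\eta)(q_kn_k+k)+O(J\log n_k)\qquad(k\in I).\tag{7}$$

For (i), let $q_k=q>\beta$ be constant. Compute a rational $\tilde P\in[0,1]$ within $\eta$ of $P$. For $j=1,\dots,J$, let $g_j$ predict $1$ exactly when $\tilde P\ge j/J$. The average number of errors of these $J$ predictors on $x_1^n$ is at most $\Lambda_n+2\eta n$. By (7) and the pigeonhole principle, some $g_j$ has
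$$\varsigma_-(g_j,x)\le(1+\eta)q+2\eta.$$
Letting $\eta\to0$ and $q\to\beta$ shows that $\varsigma_-(x)=\beta$.

For (ii), take $q_k=1/k$ and $J=2$. Approximate $P$ within $1/4$ and predict $1$ exactly when the approximation is at least $1/2$. Each error contributes at least $1/4$ to $\Lambda_n$. By (7), the error rate tends to $0$ along the lengths $n_k$ with $k\in I$. ∎

Now let $p$ be exceptional and let $\varsigma_-(x)=p$. Suppose that $x$ is not high. The rationals below $p$ are c.e. in $x'$ by Lemma 5(i), and the rationals above $p$ are c.e. in $\emptyset'$. Hence $\emptyset''\le_Tp\oplus\emptyset'\le_Tx'$, a contradiction. This completes the proof of Theorem 1. ∎

## 5 Proof of Theorem 2

**No value lies in $(0,1/2)$.** Suppose that $E_+(x)<1/2-2\epsilon$ for a rational $\epsilon>0$. We show that $\varsigma_+(x)=0$. The same argument applies to every $y\le_Tx$, so this gives $E_+(x)=0$.

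Choose an integer $c\ge2$ with $(1/2-2\epsilon)c/(c-1)<1/2-\epsilon$. Then choose a rational $\eta>0$ and an integer $L\ge2/(\epsilon^2\eta)$. Put $\ell_j=\lceil\eta c^j\rceil$ and $M_j=L2^{\ell_j}+1$.

There are functions $h_{j,1},\dots,h_{j,L}:\{0,1\}^{c^j}\to\{0,1\}^{\ell_j}$ with the following property. Whenever $A_1,\dots,A_L\subseteq\{0,1\}^{\ell_j}$ have density at most $2^{-\epsilon^2\ell_j}$, fewer than $M_j$ strings $z$ satisfy $h_{j,i}(z)\in A_i$ for all $i$. Indeed, by a union bound over the sets $A_i$ and over $M_j$ distinct strings, random functions fail with probability at most
$$2^{L2^{\ell_j}}\cdot2^{c^jM_j}\cdot2^{-\epsilon^2\ell_jLM_j}<1.$$
Such functions can be found by exhaustive search.

Let $y^i$ be the concatenation of the segments $h_{j,i}(x_1^{c^j})$ for $j=1,2,\dots$. Choose predictors $f_i$ with $\varsigma_+(f_i,y^i)<1/2-2\epsilon$. For all large $j$, the predictor $f_i$ makes at most $(1/2-\epsilon)\ell_j$ errors on the $j$-th segment of $y^i$. By Hoeffding's inequality, this confines the segment to a set of density at most $2^{-\epsilon^2\ell_j}$. That set is computable from the preceding segments, and hence from $x_1^{c^{j-1}}$.

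So from $x_1^{c^{j-1}}$ we can compute a list of fewer than $M_j$ strings that contains $x_1^{c^j}$ for all large $j$. On the positions in $(c^{j-1},c^j]$, predict by majority vote of the listed strings that are consistent with the past, guessing $0$ in case of a tie. Each error at least halves their number, so there are at most $\log M_j=\eta c^j+O(1)$ errors. This predictor has upper error rate at most $2\eta c$. Since $c$ does not depend on $\eta$, we get $\varsigma_+(x)=0$.

**No value lies in $(1/2,1)$.** It suffices to show that $\varsigma_+(x)>1/2+2\epsilon$, for a rational $\epsilon>0$, implies $E_+(x)=1$.

Fix an integer $c\ge2$, and let block $j$ consist of the positions in $(c^j,c^{j+1}]$. Say that a string of guesses *fails* on this block if, on some initial segment of the block, the number of errors exceeds half the length of the segment by more than $\epsilon c^j$. Every predictor fails on infinitely many blocks of $x$, since otherwise its upper error rate would be at most $1/2+2\epsilon$.

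Choose an integer $L>c^2/\epsilon^2$ and put $\ell_j=\lfloor\epsilon^2c^{j-1}/L\rfloor$. A *message* for block $j$ is an $L$-tuple of $\ell_j$-bit strings. Assign to each message an independent random string of guesses for the block.

By Hoeffding's maximal inequality, one such string fails on a fixed content of the block with probability at most $2^{-2\epsilon^2c^{j-1}}$. The probability that some content makes $L$ distinct messages fail is therefore at most
$$2^{c^{j+1}}\cdot2^{L\epsilon^2c^{j-1}}\cdot2^{-2L\epsilon^2c^{j-1}}<1.$$
Fix, by search, an assignment for which this does not happen.

List the messages that fail on block $j$ of $x$, and pad the list to length $L$. Let $y^i$ be the sequence whose $j$-th segment is the $i$-th component of the $i$-th message in this list. Its segments before the $j$-th are computable from $x_1^{c^j}$.

Take any predictors $f_1,\dots,f_L$. From $x_1^{c^j}$ compute the message whose $i$-th component is the unique continuation of those earlier segments of $y^i$ on which $f_i$ errs $\ell_j$ times in a row. Use the guesses assigned to this message on block $j$.

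This defines a predictor for $x$, so the message is in the list for infinitely many $j$. For some $i$ it is infinitely often the $i$-th entry. Then $f_i$ errs on infinitely many entire segments of $y^i$, and $\varsigma_+(f_i,y^i)\ge1-1/c$. The predictors were arbitrary, so some $y^i$ has $\varsigma_+(y^i)\ge1-1/c$. Letting $c\to\infty$ gives $E_+(x)=1$.

**All three values occur.** Computable sequences give $0$. For the value $1$, build a sequence that contradicts each predictor on infinitely many stretches, each much longer than everything before it. For the value $1/2$, take a Martin-Löf random $x$ of hyperimmune-free degree. Then $\varsigma_+(x)=1/2$. By [6], the best blind upper error rate of every $y\le_Tx$ is at most $1/2$, so $E_+(x)=1/2$. ∎

## 6 Proof of Theorem 3

Suppose that $A$ is high, and let $g\le_TA$ eventually exceed every computable function. Put $h_e(\sigma)=\varphi_e(\sigma)$ if $\varphi_e$ gives binary values on all strings of length at most $|\sigma|$ within $g(|\sigma|)$ steps, and put $h_e(\sigma)=0$ otherwise.

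If $\varphi_e$ is a predictor, then $h_e$ differs from it on finitely many strings. If it is not, then $h_e$ is zero on all but finitely many strings. So every $h_e$ is a predictor, and the whole list is computable from $A$.

We now use the schedule of [4]. Let $2^{e(n)}$ be the largest power of two dividing $n$, and define
$$x_n=1-h_{e(n)}(x_1^{n-1}).$$
A predictor $\varphi_e$ errs at all but finitely many positions with $e(n)=e$, so $\varsigma_-(\varphi_e,x)\ge2^{-e-1}$. The predictor that contradicts $h_{e(n)}$ when $e(n)<k$, and guesses $0$ elsewhere, has upper error rate at most $2^{-k}$. Thus $x$ satisfies (iii), and the process concentrated on $x$ satisfies (ii).

By Lemma 5(ii), every sequence as in (iii) is high. Hence (iii) implies (i).

Finally, assume (ii). There are countably many predictors, so almost every realization has the property in (iii). It is therefore high and computes a sequence $y$ with $\varsigma_-(y)=1/2$.

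The process can be sampled using $A$ and a sequence $r$ of fair coin tosses. So $A\oplus r$ is high for almost every $r$. We use two standard facts in relativized form [13]: $(A\oplus r)'\equiv_TA'\oplus r$ for almost every $r$, and a set computable from $A'\oplus r$ for a positive measure of $r$ is computable from $A'$. Together they give $\emptyset''\le_TA'$, which is (i). ∎

## 7 Conclusions

We have determined how far Turing reductions can raise the error rates of total computable predictors. For upper rates, the possible limits are the same three numbers as for blind prediction. For lower rates, access to the past changes the answer from two possible limits to an interval.

The size of the best lower error rate says little about whether it can be amplified. A sequence with rate $0.49$ may compute nothing less predictable than itself. A sequence with rate $0$ and no predictor attaining that rate always computes a sequence with rate $1/2$, and so does every sequence whose rate is exceptional.

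One question remains open here. In the degrees constructed for Theorem 1, the supremum of the effective dimensions equals $H(E_-(x))$, the largest value allowed by (1). We do not know whether it can be smaller when $0<E_-(x)<1/2$.
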